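# Path Following for Underactuated Marine Vessels at Constant Surge Speed: The Body-Fixed Point with the Largest Curvature Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the curvature bound for global path following can be raised by choosing which point of the vessel is steered to the path. We consider the linearly damped model with sway dynamics $\dot v=Xr+Yv$ at a constant desired surge speed $u_d$, assume $-u_d\le X<0$ and $Y<0$, and put $\rho=X/Y$. Belleter, Maghenem, Paliotta and Pettersen steer the pivot point and require a curvature below $1/(2\rho)$. We show that the point $\rho/2$ ahead of the pivot point can follow every smooth path with maximal curvature below $2/\rho$. This holds from every initial state, with bounded velocities and inputs, in every unknown constant current slower than $u_d$. It is then shown that this factor four is optimal. For every other body-fixed point, on or off the centre line, there is a smooth, possibly self-intersecting path with maximal curvature below $2/\rho$ that no controller can follow in still water with bounded velocities, bounded inputs and a path speed bounded away from zero. For a point at distance $\ell\in(0,\rho]$ ahead of the pivot point, the exact bound is $1/\max\{\ell,\rho-\ell\}$.

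## 1 Introduction

This paper is concerned with the curvature of the paths that an underactuated vessel can follow at a prescribed surge speed. Several sufficient bounds are available, each for a reference point on the vessel that is fixed in advance. We ask for the largest bound that any body-fixed reference point allows.

The traditional reference point is the pivot point, where the yaw input produces no sway acceleration. For this point, boundedness of the sway velocity under curvature restrictions is proved in [2, 3]. Belleter, Maghenem, Paliotta and Pettersen [1] treat unknown constant currents globally, under the condition $\kappa_{\max}<Y_{\min}/(2X_{\max})$. Here $X_{\max}$ is an upper bound on the coupling from yaw rate to sway, and $Y_{\min}$ is a lower bound on the sway damping. They also need a surge speed above twice the current, a sufficiently long look-ahead distance, and a nonsingularity condition on the yaw controller. The largest bound of this type that we know of is $Y_{\min}/X_{\max}$, which Eek et al. [4] obtain for the barycentre of two vessels.

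A second approach steers a point ahead of the pivot point, called the hand position [5, 6]. These works assign the velocity of that point and leave the surge speed free. For a unicycle with given forward speed, Laghrouche et al. [7] steer a point at distance $\ell$ ahead by a saturated curvature command, provided that $\ell\kappa_{\max}<1$. Their vehicle has no sway, so this bound improves indefinitely as $\ell$ decreases. Recently, Pettersen and Krstić [8] reduced the vessel to a unicycle by means of a zero-sideslip point. That point lies $X/Y$ ahead of the pivot point and is shifted sideways in proportion to the sway velocity, so it is not body-fixed.

At a prescribed surge speed, two obstructions compete. A reference point far from the point $\rho=X/Y$ ahead of the pivot point cannot sustain a tight turn. A reference point far from the pivot point cannot reverse one. We show that the best compromise is exactly the midpoint.

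Theorem 1 assumes that $X$ and $Y$ are negative and that the desired surge speed exceeds the current. It gives a global controller under the condition $\kappa_{\max}<2Y_{\min}/X_{\max}$, which is four times the bound of [1] and twice that of [4]. Theorem 2 assumes in addition a constant desired speed $u_d\ge|X|$, an inequality that [1] also requires. It shows that, in still water and with bounded velocities and inputs, no controller and no body-fixed point can guarantee steady progress along all paths under a larger bound, and that the optimal point is unique. The controller combines the path variable and observer used in [1] with the saturated curvature command of [7]. The new parts are the sway analysis and the impossibility results.

Sections 2 and 3 give the model and the problem. The path parametrisation and the controller are presented in Sections 4 and 5, and the closed loop is analysed in Section 6. Section 7 contains the limits for arbitrary controllers. A case study and conclusions follow in Sections 8 and 9. The lemmas are proved in the Appendix.

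## 2 Vehicle Model

We use the model of [1] and identify the plane with $\mathbb C$:

$$\dot p=(u+iv)e^{i\psi}+V,\qquad \dot\psi=r,\tag{1a}$$

$$\dot u=F_u+\tau_u,\qquad \dot v=X(u)r+Y(u)v,\qquad \dot r=F_r+\tau_r.\tag{1b}$$

Here $p$ is the position of the pivot point, $\psi\in\mathbb R$ is the heading, $u$ and $v$ are the surge and sway velocities relative to the water, and $r$ is the yaw rate. The inputs are $\tau_u$ and $\tau_r$. The functions $X,Y$ are affine, and $F_u,F_r$ are polynomials in $(u,v,r)$. The model is known and the state is measured.

**Assumption 1.** The current $V$ is constant and unknown, with $|V|\le V_{\max}$.

**Assumption 2.** The desired surge speed $u_d(t)$ is $C^1$ and bounded, has a bounded derivative, and satisfies $\inf_t u_d(t)>V_{\max}$.

**Assumption 3.** For all $t$ we have $Y(u_d(t))\le -Y_{\min}<0$ and $-X_{\max}\le X(u_d(t))<0$.

The sign condition on $X$ is additional to [1]. It holds, for instance, for diagonal mass and damping matrices, where $X(u)=-m_{11}u/m_{22}$. We define

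$$\rho\triangleq X(u_d)/Y(u_d)>0.$$

Every steady turn satisfies $v+\rho r=0$, so the point $\rho$ ahead of the pivot point then has no sideways velocity relative to the water. We call it the *no-drift point*.

## 3 Problem Definition

A *path* is a $C^\infty$ curve $P:\mathbb R\to\mathbb C$ with $P'=e^{i\gamma}$, whose curvature $\kappa=\gamma'$ is bounded together with each of its derivatives. Self-intersections are allowed. We write $\kappa_{\max}=\sup|\kappa|$.

A body-fixed point is given by its coordinates $Q=\ell+im$ relative to the pivot point. It need not lie inside the hull. Its position $q=p+Qe^{i\psi}$ satisfies

$$\dot q=\big(u-mr+i(v+\ell r)\big)e^{i\psi}+V.\tag{2}$$

**Definition 1.** The point $Q$ *follows* $P$ along a solution of (1) on $[0,\infty)$ if

1. $u-u_d\to0$, and $v,r,\tau_u,\tau_r$ are bounded;
2. $q(t)-P(\theta(t))\to0$ for some $C^1$ function $\theta$ with $\liminf_{t\to\infty}\dot\theta>0$.

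The requirement on $\dot\theta$ excludes spinning about an almost stationary reference point. The quantity that we study is

$$K(Q)\triangleq\inf\{\kappa_{\max}(P):\ Q\text{ follows }P\text{ along no solution of (1) with }V=0\}.$$

This definition allows any initial state and any input, including inputs computed from the whole path. Since $V=0$ satisfies Assumption 1, no controller for the point $Q$ can come with a curvature guarantee larger than $K(Q)$.

## 4 Path Parametrisation

In Sections 4–6 we take $Q=\ell>0$. Let $\hat V$ be the current estimate constructed in Section 5.2, which satisfies $|\hat V|\le V_{\max}$. The estimated ground velocity of $Q$ in the body frame is

$$\xi+i\eta=We^{i\beta}\triangleq u_d+i(v+\ell r)+\hat Ve^{-i\psi}.\tag{3}$$

By Assumption 2 there are constants with $0<\xi_0\le\xi\le\xi_1$. We can therefore take $|\beta|<\pi/2$, and $W=\xi\sec\beta\ge\xi_0$. The path-following errors are

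$$x_e+iy_e\triangleq e^{-i\gamma(\theta)}(q-P(\theta)),\qquad \tilde\chi\triangleq\psi+\beta-\gamma(\theta).$$

Following [1, 9], we treat the path variable as a controller state. With constants $c_0,\mu>0$ we choose

$$\dot\theta=W\Big(\cos\tilde\chi+c_0\frac{x_e}{\Delta}\Big),\qquad \Delta\triangleq\sqrt{\mu+x_e^2+y_e^2}.\tag{4}$$

The function $\Delta$ is the look-ahead distance of [1]. No lower bound on $\mu$ will be needed.

## 5 Controllers, Observer, and Guidance

### 5.1 Surge velocity control

With $\tilde u=u-u_d$ and $k_u>0$, the control law

$$\tau_u=-F_u+\dot u_d-k_u\tilde u\tag{5}$$

gives $\tilde u(t)=\tilde u(0)e^{-k_ut}$.

### 5.2 Ocean current estimator

We use the observer of [1, 10] with critically damped gains. With $\tilde p=p-\hat p$ and $k_o>0$,

$$\dot{\hat p}=(u+iv)e^{i\psi}+\hat V+2k_o\tilde p,\qquad \dot{\hat V}=k_o^2\tilde p,\qquad \hat p(0)=p(0),\quad\hat V(0)=0.\tag{6}$$

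The error equations are linear, and their solution is

$$\tilde p=te^{-k_ot}V,\qquad \tilde V\triangleq V-\hat V=(1+k_ot)e^{-k_ot}V.$$

Hence $\hat V$ stays on the segment from $0$ to $V$, and $|\hat V|\le V_{\max}$.

### 5.3 Guidance

The guidance law commands the curvature of the track of $Q$. With $c_1,c_2>0$, let

$$\kappa_c=\kappa(\theta)\frac{\dot\theta}{W}-c_1\frac{y_e}{\Delta}\frac{\sin\tilde\chi}{\tilde\chi}-c_2\tanh\tilde\chi.\tag{7}$$

This is a saturated steering law of the type introduced in [11]. It satisfies

$$|\kappa_c|\le\bar\kappa\triangleq(1+c_0)\kappa_{\max}+c_1+c_2.$$

The derivative of $u_d+\hat Ve^{-i\psi}$ is the known signal $f=\dot u_d+(k_o^2\tilde p-ir\hat V)e^{-i\psi}$. We set

$$\tau_r=-F_r+\frac1\ell\left[\frac{W^2(\kappa_cW-r)+\eta\operatorname{Re}f}{\xi}-\operatorname{Im}f-X(u)r-Y(u)v\right].\tag{8}$$

This law is nonsingular because $\xi\ge\xi_0$. From $W^2\dot\beta=\xi\dot\eta-\eta\dot\xi$ we obtain

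$$\dot\beta=\kappa_cW-r.\tag{9}$$

## 6 Closed-Loop Analysis

Define $L\triangleq\max\{\ell,\ \sup_t|\rho(t)-\ell|\}$. If $\kappa_{\max}L<1$, the gains $c_0,c_1,c_2$ can be chosen so small that

$$\bar\kappa L<1.\tag{10}$$

Under Assumptions 1–3 and (10), we first show that solutions exist for all time, then bound the sway velocity, and finally prove convergence.

**Lemma 1 (Forward completeness).** *Every solution of the closed-loop system (1), (4)–(8) is defined on $[0,\infty)$.*

The idea is that $\ell\bar\kappa<1$ keeps $\beta$ away from $\pm\pi/2$, so that $W$ grows at most linearly with the past maximum of the sway velocity.

**Lemma 2 (Boundedness).** *Along every such solution, $W$, $v$ and $r$ are bounded.*

A large sway velocity drives $\beta$ towards $\pm\pi/2$. There the inequality $|\rho-\ell|\bar\kappa<1$ makes the damping stronger than the effect of turning.

**Theorem 1.** *Let Assumptions 1–3 hold, let $\ell>0$ and $\kappa_{\max}L<1$, and choose the gains according to (10). Under (4)–(8), the point $Q=\ell$ follows $P$ from every initial state of the vessel and every $\theta(0)$.*

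*Moreover, let $\zeta=(x_e,y_e,\tilde\chi)$ and $e_0=|\zeta(0)|+|\tilde u(0)|+|V|$. For each $\bar e>0$ there are $C,\lambda>0$ such that $|\zeta(t)|\le Ce_0e^{-\lambda t}$ whenever $e_0\le\bar e$.*

*In particular, for $\ell=X_{\max}/(2Y_{\min})$ the curvature condition is $\kappa_{\max}<2Y_{\min}/X_{\max}$.*

*Proof.* By Lemmas 1 and 2 the velocities are bounded, and hence so are the inputs (5) and (8). Equations (2)–(4), (7) and (9) give

$$\begin{aligned}
\dot x_e&=-c_0Wx_e/\Delta+\kappa\dot\theta y_e+\varepsilon_1,\\
\dot y_e&=W\sin\tilde\chi-\kappa\dot\theta x_e+\varepsilon_2,\\
\dot{\tilde\chi}&=-W\Big(c_1\frac{y_e}{\Delta}\frac{\sin\tilde\chi}{\tilde\chi}+c_2\tanh\tilde\chi\Big),
\end{aligned}$$

where $|\varepsilon|\le|\tilde u|+|\tilde V|$ decays exponentially. The function $H=c_1(\Delta-\sqrt\mu)+\tilde\chi^2/2$ is radially unbounded and satisfies

$$\dot H\le-W\Big(c_0c_1\frac{x_e^2}{\Delta^2}+c_2\tilde\chi\tanh\tilde\chi\Big)+c_1|\varepsilon|.$$

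Thus $\zeta$ stays in a ball whose radius depends only on $\bar e$. On this ball, using $|\dot\theta|\le(1+c_0)W$, the bound $1-\sin\tilde\chi/\tilde\chi\le\tilde\chi^2/6$ and Young's inequality, we find $c,C>0$ with

$$\frac{d}{dt}(y_e\tilde\chi)\le W\big(-cy_e^2+Cx_e^2+C\tilde\chi^2\big)+|\varepsilon||\zeta|.$$

For small $\nu>0$, the function $H_1=H+\nu y_e\tilde\chi$ therefore lies between two positive multiples of $|\zeta|^2$ on the ball. Since $W\ge\xi_0$, it satisfies $\dot H_1\le-c'H_1+C'|\varepsilon|\sqrt{H_1}$ with $c',C'>0$. The comparison lemma, applied to $\sqrt{H_1}$, gives the exponential estimate. Finally $\dot\theta/W\to1$, so $\liminf\dot\theta\ge\xi_0$.

For $\ell=X_{\max}/(2Y_{\min})$ we have $0<\rho\le2\ell$, and so $L=\ell$. ∎

**Remark 1.** It is the point $Q$ that converges to the path. The pivot point trails it at distance $\ell$ and in general lies off the path. The proof of Theorem 2 shows that $K(0)\le1/\rho$, so the enlarged bound is not available at the pivot point.

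## 7 Curvature Limits for Arbitrary Controllers

In this section $V=0$, Assumption 3 holds, and we impose the following condition.

**Condition 1.** The desired speed $u_d>0$ is constant and $X(u_d)\ge-u_d$.

**Remark 2.** The inequality follows from Condition 1 of [1], which at $u=u_d$, $v=0$ reads $1+X(u_d)/u_d>0$. For diagonal matrices it means $m_{11}\le m_{22}$.

We choose units in which $\rho=u_d=1$, and put $a=-X(u_d)/u_d\in(0,1]$. By reflection it suffices to consider

$$Q=\ell+im=De^{i\alpha},\qquad m\ge0,\quad D=|Q|.$$

A *manoeuvre* is a smooth function $\kappa:\mathbb R\to\mathbb R$ that is constant near $-\infty$ and constant near $+\infty$. An *exact motion* along it consists of bounded Lipschitz functions $v,r$ and $C^1$ functions $\theta,\beta$, defined for all $t\in\mathbb R$, such that

$$\xi+i\eta\triangleq1-mr+i(v+\ell r)=We^{i\beta},\qquad\inf W>0,\tag{11}$$

$$\dot\theta=W,\qquad\dot\beta=\kappa(\theta)W-r,\qquad\dot v=-a(r+v).\tag{12}$$

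We take the following steps.

1. We reduce asymptotic path following to exact motions.
2. We show that a long turn is impossible far from the no-drift point, and that near this point it builds up a definite sway velocity.
3. We show that this sway velocity prevents a turn in the opposite direction.

**Lemma 3 (Reduction).** *If a manoeuvre $\kappa$ has no exact motion, then there is a path with $\kappa_{\max}=\max|\kappa|$ that $Q$ follows along no solution. For constant $\kappa\neq0$ this path is a circle.*

The path repeats ever longer pieces of the manoeuvre, and a limit of any solution following it would be an exact motion.

**Lemma 4 (Long turns).** *Let $k>0$, with $k\ge1$ if $m>0$. If an exact motion has $\kappa(\theta(t))=-k$ for all $t\le t_0$, then $k|Q-1|<1$ and $\limsup_{t\to-\infty}v>0$.*

This follows by averaging (12), once $\beta$ is shown to be bounded.

For $\ell>0$ and $v\ge0$, define the increasing function

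$$N(v)\triangleq\frac{\ell v-m}{\ell+mv}=\tan(\arctan v-\alpha).$$

It is the tangent of the angle between the direction of $Q$ and the velocity of the pivot point.

**Lemma 5 (Sway after a long turn).** *Let $|Q-1|\le1/2$ and $Q\ne1/2$, so that $D>1/2$. Put*

$$n_*=(2D-1)^{-1/2}\ \text{ if }\ell\le1,\qquad n_*=1\ \text{ if }\ell>1.$$

*Then $mn_*<\ell$, so $N(v_*)=n_*$ for a unique $v_*>0$. There are $v^*>v_*$ and $k_0\in[1,2)$ with the following property. If $k\in[k_0,2]$ and an exact motion has $\kappa(\theta(t))=-k$ for all $t\le t_0$, then $v(t_0)\ge v^*$.*

The motion in a long turn is not assumed to be steady. The proof uses a minimum principle for $\min\{v,-r\}$.

**Lemma 6 (Reversal).** *Let $\ell>0$, $\delta=kD-1>0$, $v^*>v_*>0$ and $n_*=N(v_*)>0$. Put $E=m+n_*\max\{\ell-1,0\}$, and suppose that*

$$n_*E\le1,\qquad\delta\Big(n_*+\frac{n_*^3}{3}+\frac{n_*^5}{15}\Big)>\cos^2\!\alpha\,\big(E+\sqrt{1+E^2}\big).\tag{13}$$

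*Then there is $h>0$, independent of the manoeuvre and of $s_0$, such that if $\kappa=k$ on $[s_0+h,\infty)$, no exact motion has $v\ge v^*$ at $\theta=s_0$.*

In such a turn the speed of $Q$ would become infinite before the sway velocity has decayed. On the centre line, a slalom produces the required sway at a smaller curvature.

**Lemma 7 (Slalom).** *Let $m=0$ and $0<\ell\le1$. For every $k'>1/\ell$ there is a manoeuvre with $\max|\kappa|\le k'$ that has no exact motion.*

We now state the result in the original units.

**Theorem 2.** *Under Assumption 3 and Condition 1, and with path following understood as in Definition 1:*

*(i) $K(\ell)=1/\max\{\ell,\rho-\ell\}$ for $0<\ell\le\rho$. In particular, $K(\rho/2)=2/\rho$.*

*(ii) $K(Q)<2/\rho$ for every $Q\in\mathbb C$ other than $\rho/2$.*

*(iii) In still water, the point $\rho/2$ follows a circle of curvature $2/\rho$ along no solution.*

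*Proof.* We work in the normalised units. For $m=0$ and $0\le\ell<1$, Lemmas 3 and 4 exclude a circle of curvature $1/(1-\ell)$, in either direction by reflection. This proves (iii) and $K(\ell)\le1/(1-\ell)$. Lemmas 3 and 7 give $K(\ell)\le1/\ell$ for $0<\ell\le1$. Theorem 1 gives the matching lower bound, which proves (i).

For (ii), suppose first that $|Q-1|>1/2$. Then $k=\max\{1,1/|Q-1|\}$ is less than $2$, and Lemmas 3 and 4 give $K(Q)\le k$.

Now let $|Q-1|\le1/2$ and $Q\ne1/2$, and take $n_*,v_*,v^*,k_0$ from Lemma 5. We verify (13) for $k=2$.

If $\ell\le1$, then $E=m\le\tan\alpha$ and $n_*E<\ell\le1$. The right-hand side of the second inequality in (13) is at most $\cos\alpha(1+\sin\alpha)\le3\sqrt3/4<1.3$. Since $\delta=n_*^{-2}$ and $n_*^3\ge3n_*-2$, the left-hand side is at least

$$\frac1{n_*}+\frac{8n_*}{15}-\frac2{15}\ge2\sqrt{\frac8{15}}-\frac2{15}>1.3.$$

If $\ell>1$, then $n_*=1$ and $E=m+\ell-1\le\sqrt2\,|Q-1|<1$. Put $D_1=\sqrt{1+m^2}<1.4$. Convexity gives $D\ge D_1+(\ell-1)/D_1$, and the Cauchy–Schwarz inequality gives $m+1.4<1.8D_1$. Hence

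$$1.4(2D-1)\ge2.8D_1-1.4+2(\ell-1)>m+D_1+2(\ell-1)\ge E+\sqrt{1+E^2}.$$

In both cases the second inequality in (13) is strict, so (13) also holds for some $k\in[k_0,2)$ with $kD>1$. Take $h$ from Lemma 6, and a monotone manoeuvre equal to $-k$ on $(-\infty,0]$ and to $k$ on $[h,\infty)$. By Lemma 5 an exact motion would have $v\ge v^*$ at $\theta=0$, which Lemma 6 forbids. Lemma 3 now gives $K(Q)\le k<2$. ∎

## 8 Case Study

We illustrate the two obstructions by closed-form calculations in still water.

### 8.1 Circular path

When $Q=\ell$ moves steadily along a circle of curvature $\kappa$,

$$\sin\beta=(\ell-\rho)\kappa,\qquad|v|=\frac{u_d\,\rho|\kappa|}{\sqrt{1-(\rho-\ell)^2\kappa^2}}.$$

As $|\kappa|\to1/\rho$, the sway velocity diverges if the pivot point is steered. For the midpoint it tends to $2u_d/\sqrt3$, and it diverges only as $|\kappa|\to2/\rho$. Near these limits a real vessel would also experience nonlinear damping, which (1) omits.

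The zig-zag study in [1] uses $8X_{\max}/Y_{\min}=460.9$ m, so the condition of [1] admits radii of curvature above about $115.2$ m. With the same constants and $X(u_d)<0$, Theorem 1 admits radii above about $28.8$ m.

### 8.2 S-shaped path

Circles alone would suggest steering the no-drift point, which has a steady motion on every circle. In normalised units, its steady motion at $\kappa=-2$ has $\beta=0$ and $v=2$. Suppose that the curvature now switches to $+2$. With primes denoting derivatives in arc length, (11) and (12) give

$$\beta'=2-\sin\beta+v\cos\beta,\qquad v'=-a\sin\beta.$$

Thus $v'\ge-1$, and $\beta'\ge1$ while $v\ge0$. Within arc length $\pi/2$ the angle $\beta$ reaches $\pi/2$, and the speed $W=\sec\beta$ diverges.

## 9 Conclusions

We have determined the largest uniform curvature bound for path following by a body-fixed point, for the linearly damped model at constant surge speed with $-u_d\le X<0$ and $Y<0$. The bound is $2Y/X$, and it belongs only to the point halfway between the pivot point and the no-drift point. Below it, an observer-based controller follows the path globally in unknown constant currents slower than $u_d$. The exact value of $K(Q)$ off the segment between these two points is not determined here.

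## Appendix

We write $x_+=\max\{x,0\}$.

### Proof of Lemma 1

Put $\Lambda=X(u)-\ell Y(u)$, $V_b=\operatorname{Im}(\hat Ve^{-i\psi})$ and $w=v+\Lambda\beta$. We have $v+\ell r=W\sin\beta-V_b$ and $\dot v=\Lambda r+Y(u)(v+\ell r)$. Together with (9), this gives

$$\ell\dot\beta=W(\ell\kappa_c-\sin\beta)+w+f_1,\qquad\dot w=W\big(\Lambda\kappa_c+Y(u)\sin\beta\big)+f_2,\tag{14}$$

where $f_1=V_b-\Lambda\beta$ and $f_2=\dot\Lambda\beta-Y(u)V_b$. By (5), $u$ and $\dot u$ are bounded. Hence a single constant $B>0$ bounds $|f_1|$, $|f_2|$ and $|\Lambda\kappa_c+Y(u)\sin\beta|$ on the whole interval of existence.

Fix $\sigma\in(\bar\kappa L,1)$ and $g=(1-\sigma)/2$. Let $M(t)=\max_{[0,t]}|w|$. On $[0,t]$, the first equation in (14) shows that $|\beta|$ decreases whenever $|\sin\beta|\ge\sigma+g$ and $g\xi_0\sec\beta>M(t)+B$. Since $W\le\xi_1\sec\beta$, it follows that

$$W(t)\le C(1+M(t)),\tag{15}$$

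with $C$ independent of $t$. The second equation in (14) now gives $|\dot w|\le C'(1+M)$. By Gronwall's inequality, $M$ is bounded on bounded intervals, and so are $W,v,r,\dot p$ and $\dot\theta$. The observer errors are bounded and $\xi\ge\xi_0$, so the solution extends to $[0,\infty)$. ∎

### Proof of Lemma 2

We keep the notation of the previous proof. Since $\tilde u\to0$, we have $\Lambda/Y(u)-(\rho-\ell)\to0$. So there is $T$ such that $Y(u)\le-Y_{\min}/2$ and $|\Lambda\kappa_c|\le\sigma|Y(u)|$ for $t\ge T$. Choose $\beta_*\in(0,\pi/2)$ with

$$\sin\beta_*\ge\sigma+g,\qquad g\xi_0Y_{\min}\sec\beta_*\ge2B,$$

and consider the locally Lipschitz function $U=w+(B\ell/g)(\beta_*-\beta)_+$.

At almost every $t\ge T$ with $\beta\ge\beta_*$, we have $\dot U=\dot w\le-gW|Y(u)|+B\le0$. When $\beta<\beta_*$, (14) gives

$$\dot U\le BW+B-\frac Bg\big[W(\ell\kappa_c-\sin\beta)+w-B\big].$$

If $\beta\le-\beta_*$, then $\ell\kappa_c-\sin\beta\ge g$, so the terms containing $W$ have a nonpositive sum. If $|\beta|<\beta_*$, these terms are bounded, because $W\le\xi_1\sec\beta_*$. In both cases $\dot U\le C-(B/g)w$.

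As $U-w$ is bounded, $U$ cannot increase when it is large. Hence $w$ is bounded above. The same argument applied to $(-w,-\beta)$ bounds $w$ below. By (15), $W$ is bounded, and therefore so are $v$ and $r$. ∎

### Proof of Lemma 3

Concatenate the restrictions of $\kappa$ to $[-j,j]$, for all sufficiently large integers $j$. Join consecutive pieces by one fixed smooth monotone transition from $\kappa(+\infty)$ to $\kappa(-\infty)$, and extend to the left by a constant. This is the curvature of a path $P$ with $\kappa_{\max}=\max|\kappa|$. Let $s_j$ be the midpoint of the $j$th piece.

Suppose that $Q$ follows $P$, and choose $t_j\to\infty$ with $\theta(t_j)=s_j$. Shift time by $t_j$ and arc length by $s_j$. Apply the rigid motion that takes $P(s_j)$ to $0$ and $P'(s_j)$ to $1$, and reduce $\psi(t_j)$ modulo $2\pi$. The shifted paths converge locally to a path $P_\infty$ with curvature $\kappa$.

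The velocities and their derivatives are bounded. By the Arzelà–Ascoli theorem, a subsequence of the shifted functions $(q,\psi,v,r)$ converges locally uniformly on $\mathbb R$. In the limit, $v$ and $r$ are bounded and Lipschitz, $\dot\psi=r$, $\dot v=-a(r+v)$, and (2) holds with $u=1$ and $V=0$.

For $|s-s'|\le1/(1+\kappa_{\max})$ we have $|P(s)-P(s')|\ge|s-s'|/2$. Let $C$ bound $|\dot q|$. Since $\theta$ is continuous and $q-P(\theta)\to0$, the shifted path variables satisfy

$$|\theta_j(t)-\theta_j(t')|\le2C|t-t'|+o(1)$$

on compact intervals, for $|t-t'|$ below a fixed constant. A further subsequence therefore converges to a Lipschitz function $\theta$, with $q=P_\infty(\theta)$ and $\dot\theta\ge c>0$ almost everywhere.

Differentiating gives $(\xi+i\eta)e^{i\psi}=\dot\theta e^{i\gamma_\infty(\theta)}$, where $\gamma_\infty$ is the tangent angle of $P_\infty$. Thus $\dot\theta=|\xi+i\eta|$ is continuous, and $\beta=\gamma_\infty(\theta)-\psi$ completes an exact motion. This contradicts the hypothesis. ∎

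### Proof of Lemma 4

Put $R=-r$. For $t\le t_0$,

$$\xi=1+mR,\qquad\eta=v-\ell R,\qquad\dot\beta=R-kW,\qquad\dot v=a(R-v).\tag{16}$$

We first show that $\beta$ is bounded on $(-\infty,t_0]$. For $m=0$ this follows from $\xi=1$. For $m>0$, put $b=\beta-\alpha$. Then

$$\ell+mv=\ell\xi+m\eta=DW\cos b.$$

At a time when $\cos b=0$, we have $v=-\ell/m$ and $\xi=-(m/D)W\sin b$. Differentiating the identity at such a time gives $m\dot v=-DW\dot\beta\sin b$, that is,

$$a(\xi+\ell-1)=\frac{D^2}{m}\,\xi\dot\beta.\tag{17}$$

Suppose that $\ell\le1$ and $\sin b=1$. Then $\xi<0$, so $R<0$ and $\dot\beta<0$. The left-hand side of (17) is negative and the right-hand side is positive, which is impossible.

Suppose that $\ell>1$ and $\sin b=-1$. Then $\xi>0$ and $R<\xi/m=W/D<kW$, so $\dot\beta<0$. Again the two sides of (17) have opposite signs.

For every $\ell$, the continuous function $b$ thus omits a residue class modulo $2\pi$, and so it is bounded.

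Now average over $[t_0-T,t_0]$, and let $T\to\infty$ along a sequence for which the means of $R,v,W$ converge to $\bar R,\bar v,\bar W$. By (16), $\bar v=\bar R=k\bar W>0$. This proves the assertion about $v$. By convexity of the modulus,

$$\bar W\ge|1+m\bar R+i(1-\ell)\bar R|>\bar R\,|Q-1|=k\bar W|Q-1|.\qquad∎$$

### Proof of Lemma 5

Put $z=v-R$, so that $\xi=1+mR$ and $\eta=z+(1-\ell)R$. From (16) and $W^2\dot\beta=\xi\dot\eta-\eta\dot\xi$ we obtain, for almost every $t\le t_0$,

$$\dot v=-az,\qquad(\ell+mv)\dot R=W^2(kW-R)-a\xi z.\tag{18}$$

The hypothesis on $Q$ gives $1/2\le\ell\le3/2$, $m\le1/2$ and $\alpha\le\pi/6$.

*Step 1: an algebraic estimate.* Regard $\xi,\eta,W$ as functions of $(R,z)$. We claim that

$$R,z\ge0\ \text{ and }\ R\ge2W-\xi z/W^2\quad\Longrightarrow\quad N(R)>n_*.\tag{19}$$

For $c\ge1$, $y\in\mathbb R$ and $Z=\sqrt{c^2+y^2}$, we have

$$2Z-c|y|/Z^2\ge2c-1/4.\tag{20}$$

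Indeed, with $S=|y|/Z$ we have $2(Z-c)\ge y^2/Z\ge S^2$ and $c|y|/Z^2\le S$, while $S^2-S\ge-1/4$.

First let $\ell>1$. Since $z=\eta+(\ell-1)R$ and $\xi\le W^2$, the hypothesis of (19) and inequality (20) give $R\ge2\xi-1/4-(\ell-1)R$. This means $(\ell-2m)R\ge7/4$. Moreover,

$$(\ell+m)(\ell-2m)\le\ell(\ell-m)\le\tfrac32(\ell-m).$$

Hence $(\ell-m)R>\ell+m$, which is $N(R)>1$.

Next let $\ell\le1$. Put $\eta_0=(1-\ell)R\ge0$ and $W_0=\sqrt{\xi^2+\eta_0^2}$. We have $W^2\ge W_0^2+z^2$ and $1\le\xi\le W_0$, so (20) gives

$$R\ge2W_0-1/4\ge7/4.$$

Let $I=1-i/R$, so that $|Q-I|=W_0/R$. The angle between $Q$ and $I$ is $\omega=\alpha+\arctan(1/R)$. It is acute, and $N(R)=\cot\omega$. We distinguish two cases.

If $D\ge5/7$, we use

$$\sin\omega\le\frac{|Q-I|}{|I|}\le\frac{1/2+1/(8R)}{\sqrt{1+R^{-2}}}\le\frac{\sqrt{17}}8.$$

It follows that $N(R)^2\ge47/17>7/3\ge n_*^2$.

If $D<5/7$, then $\eta_0\ge\frac27\cdot\frac74=\frac12$. By convexity, $2W\ge2W_0+2z\eta_0/W_0\ge2W_0+z/W_0$. Since $\xi z/W^2\le z/W_0$, we obtain $R\ge2W_0$, that is, $|Q-I|\le1/2$. The law of cosines and $|I|\ge1>D$ give

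$$\tfrac14\ge(|I|-D)^2+2D|I|(1-\cos\omega)\ge(1-D)^2+D\sin^2\omega.$$

Thus $D\sin^2\omega\le(D-\frac12)(\frac32-D)<D-\frac12$, which is $\cot^2\omega>1/(2D-1)$. This proves (19).

It remains to check that $mn_*<\ell$, which is trivial for $m=0$. Let $m>0$. If $D<5/7$, the last calculation with $I=1$ and $\omega=\alpha$ gives $\cot\alpha>n_*$. Otherwise $n_*^2\le7/3<3\le\cot^2\alpha$.

*Step 2: a margin.* By (19), the inequality

$$W^2(kW-R)>\xi z\tag{21}$$

holds for $k=2$, $0\le R\le v_*$ and $z\ge0$. For $k\ge1$ and bounded $R\ge0$, it holds for all sufficiently large $z$, uniformly. By compactness there are $v^*>v_*$ and $k_0\in[1,2)$ such that (21) holds for $k\in[k_0,2]$, $0\le R\le v^*$ and $z\ge0$.

*Step 3: a minimum principle.* Let $M=\min\{v,R,v^*\}$. At almost every $t\le t_0$ with $M>0$, we have $\dot M\ge0$. Indeed, if $M=v$, then $z\le0$ and $\dot v\ge0$. If $M=R$, then $z\ge0$, and (18), (21) and $a\le1$ give $\dot R>0$. If $M=v^*$, then $\dot M=0$. So $M$ is nondecreasing once it is positive.

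By Lemma 4, $v^+=\limsup_{t\to-\infty}v$ is positive. Choose $t_j\to-\infty$ with $v(t_j)\to v^+$. Since $\dot v$ is Lipschitz, $\dot v(t_j)\to0$; otherwise $v$ would exceed $v^+$ by a fixed amount near infinitely many $t_j$. Hence $R(t_j)\to v^+$, and therefore

$$M\ge\min\{v^+,v^*\}\quad\text{on }(-\infty,t_0].$$

Suppose that $v^+<v^*$. Then $v\ge v^+$, so $v\to v^+$ as $t\to-\infty$. It follows as above that $z\to0$ and $R\to v^+$. By (18) and (21), $\dot R$ tends to a positive limit, which contradicts the boundedness of $R$. Thus $v^+\ge v^*$, and $v(t_0)\ge v^*$. ∎

### Proof of Lemma 6

For $v\ge0$, put $n=N(v)$, $b=\beta-\alpha$ and $A=\cos\alpha+v\sin\alpha>0$. Then

$$(1+iv)e^{-i\alpha}=A(1+in),\qquad A^{-1}=\cos\alpha-n\sin\alpha,\qquad dn/dv=A^{-2}.$$

Multiplying (11) by $e^{-i\alpha}$ gives $W\cos b=A$ and $W\sin b=An+Dr$. In particular $\cos b>0$, and we take $|b|<\pi/2$. It follows that

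$$Dr/W=\sin b-n\cos b,\qquad Dv/W=(m+\ell n)\cos b.$$

With primes denoting $d/d\theta$, equations (12) become

$$Db'=D\kappa-\sin b+n\cos b,\qquad Dn'=-\frac a{A^2}\big[\sin b+(m+(\ell-1)n)\cos b\big].\tag{22}$$

For $v\in[v_*,v^*]$, $|n'|$ is bounded by a constant $C$ that does not depend on $\kappa$. Choose $h>0$ with $Ch<N(v^*)-n_*$. An exact motion with $v\ge v^*$ at $s_0$ then has $v>v_*$ at $s_0+h$.

From there on, $Db'\ge\delta$ as long as $n\ge0$. Since $|b|<\pi/2$, the function $n$ must reach zero. So there is an interval $[s_1,s_2]$, on which $\kappa=k$, with $n(s_1)=n_*$, $n(s_2)=0$ and $0\le n\le n_*$ in between. Define

$$j(b)=\cos^2\!\alpha\,(\sin b+E\cos b)_+,\qquad J(b)=\int_b^{\pi/2}j(x)\,dx.$$

Then $0<J\le J_*\triangleq\cos^2\alpha\,(E+\sqrt{1+E^2})$.

On $[s_1,s_2]$ we have $aA^{-2}\le\cos^2\alpha$ and $m+(\ell-1)n\le E$, so $Dn'\ge-j$. Wherever $j>0$, we have $J=\cos^2\alpha\,(\cos b+E(1-\sin b))$. As $nE\le1$, at these points

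$$Db'=\delta+(1-\sin b)+n\cos b\ge\delta+nJ.$$

Consider

$$G=e^{-n^2/2}J(b)-\delta\int_0^ne^{-x^2/2}\,dx.$$

The two inequalities give

$$De^{n^2/2}G'=-j\,Db'-(\delta+nJ)\,Dn'\le0.$$

The Taylor series of $e^{n^2/2}\int_0^ne^{-x^2/2}dx$ has nonnegative coefficients and begins with $n+n^3/3+n^5/15$. Hence (13) gives $G(s_1)<0$. But $G(s_2)=J>0$, a contradiction. ∎

### Proof of Lemma 7

For $m=0$ we have $W=\sec\beta$ with $|\beta|<\pi/2$, and the derivation of (22) is valid for all $v$:

$$\ell\beta'=\ell\kappa-\sin\beta+v\cos\beta,\qquad\ell v'=-a\big[\sin\beta-(1-\ell)v\cos\beta\big].\tag{23}$$

*Step 1: a straight approach fixes the state.* Suppose that $\kappa=0$ for $\theta\le0$. Put $w=v-a(1-\ell)\beta$ and $U_1=w^2/2+a\ell\log\sec\beta$. For $\theta\le0$ we have $w'=-a\sin\beta$, and

$$U_1'=-a\sin\beta\,\big(\tan\beta-a(1-\ell)\beta\big)\le0,$$

with equality only at $\beta=0$. An exact motion stays in a compact subset of the strip $|\beta|<\pi/2$. Its limit set as $\theta\to-\infty$ is invariant and $U_1$ is constant on it. This set therefore lies in $\{\beta=0\}$, and by (23) it is the origin. Since $U_1$ is nonnegative and nonincreasing, it vanishes identically. Hence every exact motion has $\beta=v=0$ for $\theta\le0$.

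*Step 2: construction of the slalom.* Fix $k\in(1/\ell,k')$, and put $\delta=k\ell-1$, $v_*=1/\delta$ and $v^*=v_*+1$. Then (13) holds with $E=0$ and $n_*=v_*$. Let $h$ be given by Lemma 6.

Solve (23) on $\mathbb R^2$, starting from the origin at $\theta=0$, with

$$\kappa=k\sin\beta+\kappa_0(\theta).\tag{24}$$

Here $\kappa_0$ is a nonzero smooth function with $0\le\kappa_0\le k'-k$ and support in $(0,h_0)$. The vector field has linear growth, so the solution is global, and it vanishes for $\theta\le0$. For small $h_0$ we have $\beta(h_0)=(1+O(h_0))\int\kappa_0>0$.

We claim that $|\beta|=\pi/2$ or $|v|\ge v^*$ at some finite $s_0$. Suppose not. For $\theta\ge h_0$,

$$\ell\beta'=\delta\sin\beta+v\cos\beta.$$

Since $|v|<v^*$, the derivative of $|\beta|$ exceeds a positive constant when $|\beta|$ is close to $\pi/2$. The solution must therefore stay in a compact subset of the strip. The function $U_2=v^2/2+a\log\sec\beta$ satisfies

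$$\ell U_2'=a\big[\delta\sin\beta\tan\beta+(1-\ell)v^2\cos\beta\big]\ge0.$$

By LaSalle's invariance principle, the solution converges to the largest invariant subset of $\{\beta=0\}$, which is the origin. This contradicts $U_2\ge U_2(h_0)>0$ and proves the claim.

*Step 3: conclusion.* Regard (24), evaluated along this solution, as a smooth function of $\theta$. Keep it up to $s_0$. On $[s_0,s_0+h]$, blend it by a smooth convex combination into the constant $k$ if $v(s_0)\ge0$, and into $-k$ otherwise. The result is a manoeuvre with $|\kappa|\le k'$ that vanishes for $\theta\le0$.

By Step 1 and uniqueness for (23), any exact motion agrees with the constructed solution up to $s_0$. If $|\beta(s_0)|=\pi/2$, this contradicts $W\cos\beta=1$. If $|v(s_0)|\ge v^*$, it contradicts Lemma 6 or its mirror image. ∎
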